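# The Price of Incentive Security in Black-Box Proof-of-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Proof-of-Learning (PoL) mechanism pays a prover to run $T$ stages of stochastic gradient descent (SGD) and repeats some stages to keep her honest. Zhao et al. showed that $O(\log T)$ checks deter a rational prover, or $O(1)$ checks with a moderate stake. They assume that forging one stage leaves the cost of later stages unchanged. We show that this assumption fails for ordinary feed-forward networks, and we determine the optimal overhead of black-box mechanisms without it.

Let $\tau<1$ be the training cost divided by the money at risk, that is, reward plus stake. We consider all mechanisms that access the task only through a loss-and-gradient oracle. We construct a distribution of smooth nonconvex tasks on which incentive security for one prover who trains once requires relative overhead $(\frac12-o(1))\tau$. With $o(T)$ provers and arbitrary prescribed behavior, it requires overhead $\Omega(\tau)$, and $(\frac14-o(1))\tau$ as $\tau\to0$. Both constants are attained whenever checkpoints cannot be predicted without training. In the worst case, therefore, the overhead cannot vanish while the money at risk stays proportional to the training cost. For one prover and losses in $[0,1]$, an $\Omega(\tau)$ bound holds even if the mechanism only seeks an expected loss within $\tau/1000$ of that of SGD.

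**Keywords:** proof-of-learning, mechanism design, rational verification, oracle lower bounds

## 1 Introduction

Proof-of-Useful-Work aims to secure a blockchain with computation that somebody wants done. In Proof-of-Learning, that computation is the training of a model. The arrangement is worthwhile only if checking the training is much cheaper than repeating it.

Zhao et al. [1] describe a trilemma among security, efficiency and controllable difficulty. They propose to escape it through *incentive security*: cheating may go undetected, provided that it does not pay. Their prover commits to $T$ checkpoints computed with designated seeds, and verifiers repeat a few random stages. They show that $O(\log T)$ checks suffice without a stake, and $O(1)$ checks with a stake of the order of the reward. The design has since been built into a blockchain protocol [2]. In a related model, Le et al. [3] reduce the number of checks to one.

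The analyses in [1, 3] charge the prover a fixed price for every valid stage. To save much work, she must then forge many stages, and a random check finds one. Training is sequential, however. One forged stage can move the weights to a place from which all later stages are valid and cheap. We give such an attack on feed-forward networks in Section 3.3.

That attack leaves visible traces, so one may hope to repair the mechanism with anomaly detection, fresh seeds, more interaction or a better payment rule. Our main result is that no black-box repair works for all tasks.

> **Trilemma of Incentive-Secure Proof-of-Learning**
>
> No black-box PoL mechanism with $o(T)$ provers achieves all of the following on all distributions of smooth tasks: **incentive security**, **vanishing overhead**, and **money at risk within a constant factor of the training cost**.

Let $M$ be the training cost, $C$ the total money at risk, and $\tau=M/C$. Our contributions are as follows. The asymptotics assume $T\to\infty$ and a security error that is $o(\tau)$.

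1. **One prover.** If the honest prover trains once, as in [1], every black-box mechanism needs worst-case overhead $(\frac12-o(1))\tau$. Auditing a random prefix of the run attains this on all unpredictable tasks (Theorems 1 and 3).
2. **Many provers.** With $o(T)$ provers and arbitrary prescribed behavior, the worst-case overhead is $\Omega(\tau)$. As $\tau\to0$, the optimum on unpredictable tasks is $(\frac14+o(1))\tau$, and two provers attain it (Theorems 2 and 3).
3. **Paying for performance.** For one prover and losses in $[0,1]$, one verifier query secures an expected excess loss of at most $\tau$. Securing $\tau/1000$ requires worst-case overhead $\Omega(\tau)$ (Theorem 4).

The lower bounds hold even though the mechanism knows the task distribution, the verifiers are honest, communication is free, and the provers start with no private knowledge of the task.

## 2 Background and Related Work

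### 2.1 Verification Against Rational Provers

Random double-checking backed by fines was studied by Belenkiy et al. [6] and underlies Proof of Sampling [7]. Repeating the whole job with probability above $\tau$ deters cheating. This threshold concerns one type of protocol and is not a general lower bound: Section 4 improves on it by factors of two and four. Occasionally assigning one job to two workers is also a known device [6, 8, 9], which we apply stage by stage.

Rational proofs were introduced by Azar and Micali [10]. Campanelli and Gennaro [11] observed that a fast wrong answer can be more profitable than a correct one. Their protocols resist this under assumptions on the cost of producing intermediate values.

We know of no earlier lower bound for general incentive-secure PoL mechanisms in which the number of checks grows with $T$.

| Mechanism | Assumption on costs | Overhead | Matching lower bound |
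|---|---|---|---|
| Spot checks [1, 3] | every valid stage has full cost | $O(\frac{\log T}{T})$ or $O(\frac1T)$ | |
| Whole-job audit [6, 7] | the true output has full cost | $\tau$ | |
| Prefix audit (Section 4.1) | true checkpoints are unpredictable | $\sim\tau/2$ | one prover who trains once |
| Hidden overlap (Section 4.2) | true checkpoints are unpredictable | $\sim\tau/4$ as $\tau\to0$ | $o(T)$ provers |

*Table 1: Overhead against rational provers.*

### 2.2 Attacks and Byzantine Lower Bounds

Jia et al. [4] already considered joining two training runs at one invalid step, and proposed to detect the large jump. Fang et al. [5] attack the tolerance and checking rule of that protocol. In our hard tasks, the jump is distributed like an honest step, and verification is exact.

Barbara, Chiesa and Guan [12] rule out succinct arguments for general oracle computations; see also Goldwasser and Kalai [13]. Their cheater runs the honest prover against an oracle altered at one point, and we borrow this idea. Such a cheater still does essentially all the work, so that argument gives a rational prover no reason to cheat. We must also make the remaining work free, while keeping it indistinguishable from costly work.

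## 3 Preliminaries

### 3.1 Modeling of Training Tasks

A *task* consists of losses $\ell_b:\mathbb R^d\to\mathbb R$ indexed by a finite set $\mathcal B$ of batches, initial weights $W_0$, and a learning rate $\eta$. We write $\hat L$ for the average of the $\ell_b$. A *seed* $\phi=(b_1,\dots,b_T)$ determines the checkpoints
$$W_t=W_{t-1}-\eta\nabla\ell_{b_t}(W_{t-1}),\qquad t\in[T].$$
Except in Section 3.3, a stage is one gradient step. Mechanisms that group steps into epochs are a special case.

A *family* is a distribution over tasks with common $d,\mathcal B,\eta,T$. All parties know the family and $W_0$. They learn more only through *queries*: the query $(w,b)$ returns $\ell_b(w)$ and $\nabla\ell_b(w)$. A query costs $m$ and is invisible to the other parties. Honest training costs $M=mT$.

**Definition 1 (Unpredictability).** A family is *$\delta$-unpredictable* if, for every seed and every algorithm, the probability of outputting a correct pair $(t,W_t)$ after fewer than $t$ queries is at most $\delta$.

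This definition says that the true run is costly. It makes no claim about other runs.

### 3.2 Modeling of Mechanisms and Incentives

A *black-box mechanism* consists of a referee and prescribed strategies for $k$ provers. The referee represents the contract and all verifiers, and always follows its instructions. All parties are randomized interactive algorithms with oracle access. They take turns for finitely many rounds, with free computation and free private communication.

At the end, the referee outputs a seed $\phi$ and weights $w$. The seed may be chosen in any way, for example interactively or through flags as in [1]. Prover $i$ receives a payment from a fixed interval of length $C_i>0$, even if she quits early. Her utility is her payment minus the cost of her queries. There is no mining race, which is the case $P\equiv1$ of [1].

The *money at risk* is $C=\sum_iC_i$, and $\tau=M/C$. In the notation of [1], with reward $R$, penalty $\gamma R$ and $\beta=M/R$,
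$$C=(1+\gamma)R,\qquad \tau=\frac{\beta}{1+\gamma}.$$
We shift payments to lie in $[0,C_i]$. Throughout, $T\ge16$, $C\ge M+m$ and $0<\epsilon<1$.

In the *honest execution*, everyone follows the prescribed strategy. Let $N_0$ be the number of referee queries in it, $N_i$ the number made by prover $i$, and $N$ the total. Expectations are over the task and all coins.

**Definition 2 (Overhead).** The overhead is
$$\omega=\max\{\mathbb E[N]/T-1,\ \mathbb E[N_0]/T\}.$$

The second term prevents the referee from doing the training itself at no charge.

**Definition 3 (Security).** A mechanism is *$\epsilon$-incentive-secure* if no prover $i$ can raise her expected utility by more than $\epsilon C_i$ by deviating alone. It is *$\epsilon$-correct* if the honest execution outputs $w=W_T(\phi)$ with probability at least $1-\epsilon$.

A mechanism is *plain* if it has one prover, whose honest queries are exactly those of one SGD run from $W_0$. Both mechanisms of [1] are plain. For plain mechanisms, $\omega$ is the ratio of verification work to training work.

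### 3.3 Threat Model: Cheap Continuations

A deviating prover may use any strategy, and pays only for the work she does. The following example shows why this matters. It uses a well-known invariant subspace of SGD (see, e.g., [14]).

**Proposition 1.** Consider a fully connected or convolutional feed-forward network whose activation satisfies $\sigma(0)=0$, trained in exact arithmetic. Suppose that deleting some hidden units or channels lowers the cost of a stage from $m$ to $\theta m$. In either mechanism of [1], with $\alpha$ of the $T$ stages checked, forging a single stage is strictly profitable whenever
$$\alpha<(1-\theta)\tau T.$$

The proof is in Appendix A.1. The experiments in [1] use $T=1000$, $\tau=\frac12$ and $\alpha\le50$, so any pruning that saves more than 10% of the cost is profitable. The theorems of [1] are not contradicted, because their cost assumption excludes this attack.

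## 4 Mechanisms for Unpredictable Tasks

A first error at stage $t$ can save the cost of every stage from $t$ onward. Early stages should therefore be checked more often than late ones. In both mechanisms below, the seed is announced at the start.

### 4.1 One Prover: The Prefix Audit

Set $p_t=\tau(T-t+2)/T$. This sequence is decreasing and at most $1$.

> **Algorithm 1.**
> 1. The prover trains and posts all $T$ checkpoints.
> 2. The referee draws $U$ uniformly from $[0,1]$. Starting at $W_0$, it recomputes the stages $t$ with $p_t\ge U$.
> 3. It pays $C$ if all recomputed checkpoints agree with the posted ones, and $0$ otherwise. It outputs the last posted checkpoint.

**Theorem 1.** Algorithm 1 is plain and $0$-correct, and has overhead $\frac\tau2(1+\frac3T)$. On a $\delta$-unpredictable family, any deviation gains at most
$$\delta M-m\Pr[\text{the deviating prover reports a wrong checkpoint}].\tag{1}$$
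In particular, the mechanism is $\delta$-incentive-secure.

The proof is in Appendix A.2.

### 4.2 Two Provers: Hidden Overlap

A repeated stage can deter two provers at once if neither knows that it is repeated. Let $C_1=C_2=C/2$ and
$$q_t=(1+\tau)^2\,\tau\,\frac{T-t+4}{2T}.$$

> **Algorithm 2.**
> 1. Independently for each $t$, the referee secretly assigns stage $t$ to both provers with probability $q_t$, and otherwise to one uniformly random prover.
> 2. For $t=1,\dots,T$, it privately sends $t$ and the current checkpoint to the assigned provers. Each returns the next checkpoint.
> 3. If an answer is missing or two answers differ, it stops and pays both provers $0$. Otherwise it pays each $C/2$ and outputs the last checkpoint.

**Theorem 2.** Let $\tau\le\frac14$. Algorithm 2 is $0$-correct and has overhead $\frac\tau4(1+\tau)^2(1+\frac7T)$. On a $\delta$-unpredictable family, any unilateral deviation gains at most (1), so the mechanism is $\delta$-incentive-secure.

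The proof is in Appendix A.3. The referee makes no queries in this mechanism.

## 5 The Hard Tasks

It can be much easier to generate a solved instance than to solve a given one. Random integers with known factorization are a classical example [15]. Our tasks have the analogous property for training runs.

### 5.1 Tracks

Fix an integer $J\ge1$. Let $S=\lceil20J^2T/\epsilon^2\rceil$, $\Sigma=[S]$ and $\mathcal B=\{1,2\}$. A *table* $\Lambda$ consists of the following independent, uniformly random objects:

- permutations $\pi_0,\dots,\pi_T$ of $\Sigma$;
- functions $h_{t,a}:\Sigma\times\mathcal B\to\Sigma$, for $t\in[T]$ and $a\in\Sigma$.

*Track* $a$ is the list $\Lambda_a$ of all entries $\pi_t(a)$ and $h_{t,a}$. A *state* is a triple $(t,x,y)$ with depth $t\in\{0,\dots,T\}$, tag $x\in\Sigma$ and payload $y\in\Sigma$. It lies on track $\pi_t^{-1}(x)$. The basic query returns the tag and payload of the next state:
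$$\mathsf{Step}(t,x,y,b)=\big(\pi_t(a),\,h_{t,a}(y,b)\big),\qquad\text{where }\pi_{t-1}(a)=x.$$
We call this a query *on edge* $(t,a)$.

Training starts at $(0,\pi_0(a^*),1)$ for a hidden track $a^*$. The edges $(t,a^*)$ are the *true edges*. The payload makes the run depend on the seed: two given distinct seeds lead to the same final state with probability at most $T/S$.

For $t\in[T]$, the *$t$-exchange* of tracks $a$ and $a'$ swaps $\pi_u(a)$ with $\pi_u(a')$, and $h_{u,a}$ with $h_{u,a'}$, for all $u<t$.

**Observation 1.** A $t$-exchange is an involution that preserves the distribution of $\Lambda$. It changes $\mathsf{Step}$ only on the edges $(t,a)$ and $(t,a')$.

Indeed, for an edge before $t$, both the input tag and the answer are swapped. For an edge after $t$, neither is.

### 5.2 Two Families

**Family $\mathcal F_A$.** Take $J=1$ and $a^*$ uniform in $\Sigma$. There is one further query, $\mathsf{Sample}(a)=\Lambda_a$. Anyone can obtain a complete random track with one query, but nobody knows the index of the true track.

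**Family $\mathcal F_B$.** Take $J=\lceil16/\tau\rceil$, $r=\lceil T/4\rceil$ and $a^*$ uniform in $[J]$. There are two further queries:

- $\mathsf{Level}(\pi_T(a))$ returns $a$ if $a\le J$, and $0$ otherwise.
- $\mathsf{Hint}(\pi_r(a))$ returns $\Lambda_{a-1}$ if $2\le a\le J$, and $\bot$ otherwise.

Higher levels will have lower loss. A quarter of the way through training, the prover thus discovers a free route to a slightly worse model.

### 5.3 Properties of the Families

**Lemma 1 (Realization).** Both families can be realized by SGD with $\eta=4$, in dimension polynomial in $T,J,1/\epsilon$, with the following properties.

1. The losses are $C^\infty$ and take values in $[0,1]$. Their gradients and Hessians are bounded in norm by absolute constants.
2. States are the centers of disjoint balls, and an SGD step from a state of depth below $T$ follows $\mathsf{Step}$.
3. A gradient query can be simulated with at most one discrete query, and conversely.
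4. In $\mathcal F_B$, on the ball of a depth-$T$ state of track $a\le J$, each loss attains its minimum $\frac12-\frac a{2J}$ at the center. Outside these balls, each loss is at least $\frac12$.

The proof is in Appendix A.4. From now on we work with discrete queries. A gradient query that needs no discrete query is counted as a null query.

A *move* is a query or the final output. A $\mathsf{Step}(t,x,\cdot,\cdot)$, $\mathsf{Hint}(x)$ or $\mathsf{Level}(x)$ query *names* the tag $x$ at depth $t-1$, $r$ or $T$, respectively. An output in the ball of a state names that state's tag at its depth. A move *touches* the track of the tag it names, and $\mathsf{Sample}(a)$ touches track $a$.

**Definition 4.** An execution is *orderly* if both of the following hold.

- For each $t\ge1$, no move names $\pi_t(a^*)$ at depth $t$ before edge $(t,a^*)$ has been queried.
- In $\mathcal F_A$, nobody asks $\mathsf{Sample}(a^*)$. In $\mathcal F_B$, no move touches a track $a$ with $a^*<a\le J$.

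In an orderly execution, the true edges are first queried in the order $1,2,\dots$.

**Lemma 2.** In either family, an execution with at most $2JT$ expected queries is orderly with probability at least $1-\epsilon$. Both families are $\epsilon$-unpredictable.

The proof is in Appendix A.5.

## 6 Theoretical Analysis of the Overhead

### 6.1 Proof-of-Computation

**Theorem 3 (Main Theorem).** Consider a black-box mechanism that is $\epsilon$-correct and $\epsilon$-incentive-secure on $\mathcal F_A$.

**(a)** If it is plain, then
$$\omega\ \ge\ \frac\tau2\Big(1-\frac1T\Big)-3\epsilon.$$

**(b)** If it has $k$ provers with arbitrary prescribed strategies, then
$$\omega\ \ge\ \frac{\tau}{4(1+\sqrt\tau)^2}\Big(1-\frac{2k}T\Big)-5\epsilon.$$

The proof is in Appendix A.7. Since $\mathcal F_A$ is $\epsilon$-unpredictable, Theorems 1–3 give the following.

**Corollary 1.** Let $T\to\infty$ and $\epsilon=o(\tau)$. Consider the least overhead of an $\epsilon$-correct, $\epsilon$-incentive-secure black-box mechanism, in the worst case over $\epsilon$-unpredictable families.

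- Among plain mechanisms, it is $(\frac12+o(1))\tau$.
- Among mechanisms with at most $k$ provers, where $2\le k=o(T)$, it is $(\frac14+o(1))\tau$ if also $\tau\to0$.

For example, with no stake and a reward of twice the cost, a plain mechanism must spend about a quarter of the training cost on verification. To reach the overhead $O(\frac{\log T}T)$ of [1] with $\epsilon\le1/T$, it needs $1+\gamma=\Omega(\beta T/\log T)$.

The proof uses the following deviation, for an integer $j\ge1$ and a real $z\ge0$.

> **Algorithm 3: $\mathsf{Splice}(j,z)$.**
> 1. Run the prescribed strategy until it issues its $j$-th query. Quit unless that query has the form $\mathsf{Step}(t,x,\cdot,\cdot)$.
> 2. In its place, ask $\mathsf{Sample}(a)$ for a uniformly random $a$.
> 3. Resume the strategy. Answer each $\mathsf{Step}(t,x,y,b)$, including the $j$-th query, with $(\pi_t(a),h_{t,a}(y,b))$. Answer queries on edges $(u,a)$ with $u>t$ from the sample.
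> 4. Send all other queries to the oracle, but quit rather than send more than $z$ of them.

The prover pays for at most $j+z$ queries. The cap is needed because a mechanism that detects the splice could otherwise punish her by silently assigning extra work.

Fix a prover $i$ and parameters $j,z$. An honest execution is *spliceable* if all of the following hold.

- It is orderly.
- Her $j$-th query is her first query on some true edge $(t,a^*)$, and no other party queries that edge.
- At most $z$ of her later queries lie outside the edges $(u,a^*)$ with $u\ge t$.

**Lemma 3 (Splicing).** On $\mathcal F_A$, suppose $\omega\le1$. The honest execution can be coupled with the one in which prover $i$ plays $\mathsf{Splice}(j,z)$ so that the following hold outside an event of probability at most $\epsilon$.

1. If $N_i<j$, the executions coincide.
2. If the honest execution is spliceable, she receives the same payment in both. She saves the cost of every query after the $j$-th that lies on an edge $(u,a^*)$ with $u\ge t$.

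The proof is in Appendix A.6.

### 6.2 Proof-of-Performance

A client may care only about the quality of the model. We now drop correctness and measure the *excess loss* of the honest execution,
$$\Delta=\mathbb E[\hat L(w)-\hat L(W_T)].$$
The prescribed strategy may use any optimization method. Part (a) below is the standard guarantee of a linear contract (cf. [16]), included for comparison.

**Theorem 4.** Consider black-box mechanisms with one prover.

**(a)** Suppose the losses lie in $[0,1]$. Fix a seed, and pay $C(1-\ell_b(w))$ for the submitted $w$ and a uniformly random batch $b$. This takes one referee query, and every best response has $\Delta\le\tau$. On $\mathcal F_B$, the resulting overhead is at most $\frac1T+\frac{\epsilon}{2\tau}$.

**(b)** Let $\epsilon\le\tau/1000$. Every $\epsilon$-incentive-secure mechanism on $\mathcal F_B$ with $\Delta\le\tau/1000$ has $\omega\ge\tau/60$.

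The proof is in Appendix A.8. The constants in (b) are not optimized.

## 7 Discussion

We have determined the worst-case price of incentive security for black-box PoL with $o(T)$ provers. It is of order $M/C$, however many stages the training has. Guarantees like those of [1] therefore need an assumption about the cost of runs *other than the true one*, or a mechanism that looks inside the gradient computation.

The results have limits. Our hard tasks are artificial and nonconvex. We do not show that undetectable splices exist for standard networks, and a dedicated test could detect the attack of Proposition 1. Succinct proofs about the code of the gradient computation lie outside the model.

The upper bounds do not address mining races or collusion. Algorithm 2 also needs a referee that keeps secrets, and it may have other equilibria. The exact constant for general mechanisms at fixed $\tau$ remains open, as does the case of $T/2$ or more provers.

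## References

[1] Z. Zhao, Z. Fang, X. Wang, X. Chen, H. Su, H. Xiao, Y. Zhou. Proof-of-Learning with Incentive Security. arXiv:2404.09005.

[2] W. Cao, M. Doger, S. Ulukus. SEDULity: A Proof-of-Learning Framework for Distributed and Secure Blockchains with Efficient Useful Work. arXiv:2512.13666.

[3] Y. Le, X. Ling, K. Huang, X. Zhou, G. Wu, J. Wang, Y. Huang. One Test is Enough: Blockchain-Enabled Trustworthy Distributed Computing. arXiv:2612.44604.

[4] H. Jia et al. Proof-of-Learning: Definitions and Practice. IEEE S&P, 2021.

[5] C. Fang et al. Proof-of-Learning is Currently More Broken Than You Think. IEEE EuroS&P, 2023.

[6] M. Belenkiy, M. Chase, C. Erway, J. Jannotti, A. Küpçü, A. Lysyanskaya. Incentivizing Outsourced Computation. NetEcon, 2008.

[7] Y. Zhang, S. Wang et al. Proof of Sampling: A Nash Equilibrium-Secured Verification Protocol for Decentralized Systems. arXiv:2405.00295.

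[8] R. Nix, M. Kantarcioglu. Efficient Query Verification on Outsourced Data: A Game-Theoretic Approach. arXiv:1202.1567.

[9] Y. Kong, C. Peikert, G. Schoenebeck, B. Tao. Outsourcing Computation: the Minimal Refereed Mechanism. arXiv:1910.14269.

[10] P. Azar, S. Micali. Rational Proofs. STOC, 2012.

[11] M. Campanelli, R. Gennaro. Sequentially Composable Rational Proofs, GameSec, 2015; Efficient Rational Proofs for Space Bounded Computations, GameSec, 2017.

[12] A. Barbara, A. Chiesa, Z. Guan. Relativized Succinct Arguments in the ROM Do Not Exist. Cryptology ePrint Archive, 2024.

[13] S. Goldwasser, Y. T. Kalai. Incrementally Verifiable Oracle Aided Computation. arXiv:2611.14698.

[14] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic Collapse: How Gradient Noise Attracts SGD Dynamics Towards Simpler Subnetworks. NeurIPS, 2023.

[15] E. Bach. How to Generate Factored Random Numbers. SIAM Journal on Computing, 1988.

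[16] G. Carroll. Robustness and Linear Contracts. American Economic Review, 2015.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

Let $V$ be the subspace in which the deleted units have zero incoming weights, biases and outgoing weights. At a point of $V$, such a unit outputs $\sigma(0)=0$, so its outgoing weights have zero gradient. The error backpropagated to it is zero because its outgoing weights vanish. Hence its incoming weights and bias also have zero gradient. SGD therefore stays in $V$, where it coincides with SGD on the smaller network.

The prover takes as her first checkpoint the projection of $W_0$ onto $V$, and continues with the designated seeds. Her cost is at most $\theta M$. Only stage 1 can be invalid, and it is checked with probability $\alpha/T$. She gains at least $(1-\theta)M-\alpha C/T$, which is positive under the stated condition. ∎

### A.2 Proof of Theorem 1

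The referee makes $\sum_tp_t=\tau(T+3)/2$ queries in expectation.

Fix a deviation. Let $n$ be the number of queries it makes before posting, and let $t_0$ index its first wrong or missing checkpoint. Put $t_0=T+1$ if there is none.

If $n<t_0-1$, then posted checkpoint $n+1$ is correct and was found with $n$ queries. By unpredictability, this has probability at most $\delta$. The expected saving is therefore at most $m\,\mathbb E[T-t_0+1]+\delta M$.

Given $t_0=t\le T$, the expected loss of payment is at least $Cp_t=m(T-t+2)$. Subtracting gives (1), and $\delta M\le\delta C$. ∎

### A.3 Proof of Theorem 2

Since $\tau\le\frac14$ and $T\ge16$, we have $q_t\le\tau$. The overhead is $\frac1T\sum_tq_t$, which equals the stated value.

Suppose prover 1 deviates. Let $I_t$ indicate that she is assigned stage $t$. Let $t_0$ be the stage of her first wrong or missing answer, or $T+1$ if there is none.

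We claim that she makes at least $\sum_{t<t_0}I_t$ queries, except with probability $\delta$. Consider an algorithm that simulates the mechanism. It adopts her answer when $I_t=1$, and computes the stage with one query otherwise. It stops and outputs the current checkpoint at the first stage $t$ that ends with fewer than $t$ queries made in total. The simulation is faithful before stage $t_0$. If her count falls short, the algorithm stops at some $t<t_0$ with a correct checkpoint. Unpredictability proves the claim.

Her expected saving is thus at most $m\,\mathbb E[\sum_{t\ge t_0}I_t]+\delta M$.

For $t\le T$, the event $t_0=t$ implies $I_t=1$. It depends only on $I_t$, the earlier assignments, the task and her coins. Conditioned on this event,
$$\mathbb E\Big[\sum_{u\ge t}I_u\ \Big|\ t_0=t\Big]\le1+(T-t)\frac{1+\tau}2,$$
and stage $t$ is also assigned to prover 2 with probability $2q_t/(1+q_t)$. Her conditional expected loss of payment is therefore at least
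$$\frac{q_tC}{1+q_t}\ \ge\ (1+\tau)\,m\,\frac{T-t+4}2\ \ge\ m\Big(2+(T-t)\frac{1+\tau}2\Big).$$
This gives (1), and $\delta M\le\delta C_1$. Prover 2 is symmetric. ∎

### A.4 Proof of Lemma 1

Call each state and each $\mathsf{Sample}$ or $\mathsf{Hint}$ query a *site*. Assign a public unit vector $e_v\in\mathbb R^d$ to every site, every possible value of a track, and $\bot$, with pairwise distances at least $1$. A binary code of constant rate and relative distance $\frac14$, scaled to entries $\pm d^{-1/2}$, does this with $d=O(TS\log S)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\frac15,\infty)$. Define
$$\ell_b(w)=\frac34+\sum_{\text{sites }v}\chi(\|w-e_v\|^2)\,\big(c_v+\langle g_{v,b},\,w-e_v\rangle\big),$$
with the following coefficients.

- If $v$ is a state with successor $v'$ under batch $b$, then $c_v=0$ and $g_{v,b}=(e_v-e_{v'})/4$.
- If $v$ is a $\mathsf{Sample}$ or $\mathsf{Hint}$ query with answer $u$, then $c_v=0$ and $g_{v,b}=e_u/4$.
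- If $v$ is a state of depth $T$, then $g_{v,b}=0$. We set $c_v=-\frac14-\frac a{2J}$ if the family is $\mathcal F_B$ and $v$ lies on a track $a\le J$. Otherwise $c_v=0$.

Let $W_0$ be the vector of the initial state.

The summands are supported on the balls of radius $1/\sqrt5<\frac12$ around the sites, and these balls are disjoint. Since $\|g_{v,b}\|\le\frac12$, each linear term has absolute value at most $\frac14$ on its ball. This gives properties 1 and 4.

At a site, $\nabla\ell_b(e_v)=g_{v,b}$. For a state with successor $v'$, we get $e_v-4g_{v,b}=e_{v'}$, which is property 2.

On each ball, $\ell_b$ is determined by at most one discrete answer, and its value and gradient at the center determine that answer. Outside the balls it is constant. This is property 3. ∎

### A.5 Proof of Lemma 2

Regard all parties as one algorithm, and let $Q=\lceil4JT/\epsilon\rceil$. By Markov's inequality, it makes more than $Q$ moves with probability at most $\epsilon/2$.

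Fix $j\le Q$. Condition on the coins, on the initial state, on the first $j-1$ queries and answers, and on there being no violation of Definition 4 so far. In $\mathcal F_B$, condition on $a^*$ too. This determines the $j$-th move and the set of true edges queried so far.

Suppose the move names a tag at depth $t$. Let $Z$ be the set of depth-$t$ tags that have appeared so far, including the initial tag if $t=0$. Then $|Z|\le2Q$. The move is a violation only if it names one of at most $J$ forbidden tags:

- $\pi_t(a^*)$, if $t\ge1$ and the true edge $(t,a^*)$ has not been queried;
- in $\mathcal F_B$, a tag $\pi_t(a)$ with $a^*<a\le J$.

No forbidden tag is in $Z$, since naming it or receiving it in an answer would have required an earlier violation. Now replace $\pi_t$ by $\psi\circ\pi_t$, for any permutation $\psi$ that fixes $Z$ pointwise. This preserves both the distribution and the conditioning event. Each forbidden tag is therefore uniform on $\Sigma\setminus Z$, and the move is a violation with probability at most $J/(S-2Q)$.

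Suppose instead that the move is a $\mathsf{Sample}$ query. Relabeling the tracks that have not yet been sampled, together with $a^*$, preserves the distribution and the conditioning event. So $a^*$ is uniform over at least $S-Q$ indices, and the same bound holds.

A union bound over $j$ gives $QJ/(S-2Q)\le\epsilon/2$, because $Q\le5JT/\epsilon$ and hence $S\ge4QJ/\epsilon$. This proves the first claim.

For the second claim, we may stop the algorithm after $T$ queries. An orderly execution that outputs $W_t$ has queried the first $t$ true edges, so it has made at least $t$ queries. ∎

### A.6 Proof of Lemma 3

Define both executions on the space of tuples $\xi=(\Lambda,a^*,a,\text{coins})$. Here $a$ is the index that the deviating prover would sample, and the honest execution ignores it. Some honest query touches track $a$ with probability at most $\mathbb E[N]/S\le\epsilon$. This is the exceptional event.

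For $t\in[T]$, let $\Phi_t$ apply the $t$-exchange to tracks $a^*$ and $a$, and then swap the roles of the two indices. Thus at $\Phi_t(\xi)$, training starts on track $a$ and the prover samples track $a^*$. By Observation 1, $\Phi_t$ is a measure-preserving involution.

Let $G_t$ be the set of $\xi$ whose honest execution is spliceable at edge $(t,a^*)$ and has no query touching track $a$. For $\xi\in G_t$, compare the honest execution at $\xi$ with the deviating execution at $\Phi_t(\xi)$. We name edges and tracks as in $\xi$.

- The initial states agree, because the depth-$0$ tags were swapped.
- The two oracles differ only on the edges $(t,a^*)$ and $(t,a)$, and at $\mathsf{Sample}(a^*)$ and $\mathsf{Sample}(a)$.
- The only honest queries among these are prover $i$'s queries on $(t,a^*)$, beginning with her $j$-th.
- Her sample contains the original entries $\pi_u(a^*)$ and $h_{u,a^*}$ for all $u\ge t$. She therefore answers queries on the edges $(u,a^*)$, $u\ge t$, exactly as $\Lambda$ does.
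- At most $z$ other queries follow, so she does not quit.

By induction over the moves, the referee and all prescribed strategies have the same views in the two executions. Her payment is the same. The $\mathsf{Sample}$ query replaces her $j$-th query, and her later queries on these edges are free.

It remains to assemble a coupling. The set $F=\{N_i<j\}$ and the sets $G_t$ are pairwise disjoint, and on $F$ the two executions coincide. The set $F$ and the images $\Phi_t(G_t)$ are also pairwise disjoint. Indeed, in the deviating execution the strategy issues no $j$-th query on $F$, while on $\Phi_t(G_t)$ its $j$-th query is $\mathsf{Step}(t,\cdot,\cdot,\cdot)$.

Couple by the identity on $F$ and by $\Phi_t$ on $G_t$. The two remaining sets have equal measure, and we couple them arbitrarily. ∎

### A.7 Proof of Theorem 3

Both bounds are below $1$, so we may assume $\omega\le1$. Then Lemmas 2 and 3 apply.

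**(a)** Let $\rho_j$ be the probability that the referee queries edge $(j,a^*)$ in the honest execution. Then $\sum_j\rho_j\le\omega T$.

Consider $\mathsf{Splice}(j,0)$ for $j\in[T]$. It always saves at least $m(T-j)$. The honest execution is spliceable whenever it is orderly and the referee avoids edge $(j,a^*)$. By Lemmas 2 and 3, the expected payment falls by at most $C(\rho_j+2\epsilon)$. Incentive security gives
$$m(T-j)\le C(\rho_j+3\epsilon).$$
Summing over $j$ and dividing by $CT$ proves (a).

**(b)** *Counting queries.* In the honest execution, call a query *essential* if it is the first query by anyone on some true edge. Let $n_i$ count the essential queries of party $i$. Put $X_i=N_i-n_i$ and $X=\sum_{i\ge0}X_i$.

An orderly, correct execution has $T$ essential queries. With $\bar\omega=\omega+2\epsilon$, it follows that
$$\mathbb E[X]\le\bar\omega T,\qquad \sum_{i\ge1}\mathbb E[n_i]\ge(1-\bar\omega)T.\tag{2}$$

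Call a query *exposed* if it is inessential, or if it is essential and another party queries the same edge. Each exposed essential query can be charged to a distinct inessential query on its edge. There are thus at most $2X$ exposed queries. Let $\rho_{i,j}$ be the probability that prover $i$ makes a $j$-th query and that it is exposed. Then
$$\sum_{i,j}\rho_{i,j}\le2\bar\omega T.\tag{3}$$

*One deviation.* Couple the executions as in Lemma 3. Call the outcome *good* if it is not exceptional and one of the following holds.

1. $N_i<j$.
2. The honest execution is orderly, $X_i\le z$, and her $j$-th query exists and is not exposed.

In case 1 she gains $0\ge m(n_i-j)$. In case 2 her $j$-th query is essential, on some edge $(t,a^*)$. By orderliness, all later essential queries lie on true edges beyond $t$. The execution is therefore spliceable, and she gains at least $m(n_i-j)$.

In every other outcome, her payment falls by at most $C_i$. Her honest cost is at least $mn_i$, and her deviating cost is at most $m(j+z)$. She gains at least $m(n_i-j)-(C_i+mz)$.

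Incentive security now yields
$$m(\mathbb E[n_i]-j)\le(C_i+mz)\big(\rho_{i,j}+\Pr[X_i>z]+2\epsilon\big)+\epsilon C_i.\tag{4}$$

*Averaging.* Let $T_i=TC_i/C$, so that $\sum_iT_i=T$ and $mT_i=\tau C_i$. Take $z=T_i/\sqrt\tau$. Then $mz=\sqrt\tau\,C_i$, and Markov's inequality gives $T_i\Pr[X_i>z]\le\sqrt\tau\,\mathbb E[X_i]$.

Put $j=\lceil s\rceil$ in (4), integrate over $s\in(0,T_i]$, and divide by $C_i$. Using $\lceil s\rceil\le s+1$ and $\tau\le1$, we obtain
$$\tau\Big(\mathbb E[n_i]-\frac{T_i}2-1\Big)\le(1+\sqrt\tau)\Big(\sum_j\rho_{i,j}+\sqrt\tau\,\mathbb E[X_i]\Big)+5\epsilon T_i.$$
Sum over the provers, apply (2) and (3), and divide by $T$:
$$\tau\Big(\frac12-\frac kT-\bar\omega\Big)\le(1+\sqrt\tau)(2+\sqrt\tau)\,\bar\omega+5\epsilon.$$
Since $(1+\sqrt\tau)(2+\sqrt\tau)+\tau\le2(1+\sqrt\tau)^2$, we conclude that
$$\bar\omega\ge\frac{\tau(1-2k/T)}{4(1+\sqrt\tau)^2}-\frac52\epsilon.$$
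Subtracting $2\epsilon$ proves (b). ∎

### A.8 Proof of Theorem 4

We first record a consequence of Lemma 1 for $\mathcal F_B$, where $\hat L(W_T)=\frac12-\frac{a^*}{2J}$ for every seed. The realized excess loss is always at least $-\frac12$. It is nonnegative in an orderly execution. It is at least $\frac1{2J}$ in an orderly execution that leaves some true edge unqueried.

**(a)** A best response earns at least as much as honest SGD, so
$$C\big(1-\mathbb E\hat L(w)\big)-m\,\mathbb E[N_1]\ \ge\ C\big(1-\mathbb E\hat L(W_T)\big)-M.$$
Equivalently,
$$\Delta\le\tau\big(1-\mathbb E[N_1]/T\big)\le\tau.\tag{5}$$

On $\mathcal F_B$ a best response exists, because there are finitely many discrete queries and the losses are continuous and constant outside a compact set. From $\Delta\ge-\frac12$ and (5), we get $\mathbb E[N]\le T(1+\frac1{2\tau})+1\le2JT$. Lemma 2 then gives $\Delta\ge-\epsilon/2$. Applying (5) again gives $\mathbb E[N_1]/T\le1+\frac\epsilon{2\tau}$, and the referee adds one query.

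**(b)** Assume $\omega\le1$, since otherwise there is nothing to prove. Let $f$ be the probability that some true edge is never queried in the honest execution. The bounds above give $\Delta\ge\frac{f-\epsilon}{2J}-\frac\epsilon2$. As $J\le17/\tau$,
$$f\le2J\Delta+J\epsilon+\epsilon\le0.052.$$
Define $n_1$ and $X_1$ as in Appendix A.7. Then
$$\mathbb E[n_1]\ge(1-f-\omega)T,\qquad \mathbb E[X_1]\le(f+\omega)T.$$

*The deviation.* Fix $t\in[r]$. Before sending any message, the prover follows the starting track for $r$ steps with arbitrary batches and asks for the hint. This costs $r+1$ queries, and she quits if the answer is $\bot$. Otherwise she holds the next lower track. She also knows the tag $x$ of the starting track at depth $t-1$.

She now runs her prescribed strategy from the beginning, following steps 3 and 4 of Algorithm 3 with this $t$ and $x$. She uses the hinted track in place of the sample, and the cap $z=t-1+C/m$. Her total cost is at most $m(r+t)+C$.

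*The coupling.* Given an honest instance with $a^*<J$, apply the $t$-exchange to tracks $a^*$ and $a^*+1$. Start the deviating execution on track $a^*+1$, with the same coins. This is a measure-preserving bijection from instances starting below $J$ to instances starting above $1$. Couple the remaining instances arbitrarily.

The initial states agree. The hint returns the exchanged track $a^*$, whose entries from depth $t$ onward are those of the original true track.

Since $t\le r$, the permutations $\pi_r$ and $\pi_T$ are unchanged. Hence $\mathsf{Level}$ is unchanged, and $\mathsf{Hint}$ changes only on tracks $a$ with $a^*<a\le J$. By Observation 1, $\mathsf{Step}$ changes only on the edges $(t,a^*)$ and $(t,a^*+1)$.

Call the outcome *good* if all of the following hold in the honest execution:

- $a^*<J$ and the execution is orderly;
- the referee does not query edge $(t,a^*)$;
- $X_1\le C/m$.

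In a good outcome, the only queries on which the oracles differ are the prover's queries on $(t,a^*)$. She answers these as the original table does. She forwards at most $t-1+X_1\le z$ queries, so she does not quit. All views, and hence her payment, agree in the two executions. She saves at least $n_1-(t-1)$ queries after spending $r+1$, and so gains at least $m(n_1-t-r)$.

In every other outcome, she gains at least $m(n_1-t-r)-2C$.

*Averaging.* Choose $t$ uniformly from $[r]$. The mean of $t+r$ is $(3r+1)/2\le T/2$. The referee queries edge $(t,a^*)$ with probability at most $\omega T/r\le4\omega$. Also $\Pr[a^*=J]\le\tau/16$, and Markov's inequality gives $\Pr[X_1>C/m]\le\tau(f+\omega)$. Incentive security therefore requires
$$\epsilon\ \ge\ \tau\Big(\frac12-f-\omega\Big)-2\Big(\frac\tau{16}+\epsilon+4\omega+\tau(f+\omega)\Big).$$
Rearranging and using $\tau\le1$,
$$11\,\omega\ \ge\ \tau\Big(\frac38-3f\Big)-3\epsilon\ \ge\ 0.216\,\tau.$$
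Hence $\omega\ge\tau/60$. ∎
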